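# The Price of Critic Error: Tight Accuracy Limits for Smoothed Weighted-Chebyshev MORL

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed weighted-Chebyshev actor-critic methods for multi-objective reinforcement learning (MORL) pass estimated values through a softmax with temperature $\mu$. For a value error $\delta$, the analysis of the recent SWEEP algorithm gives an error floor proportional to $\delta/\mu$, which diverges as the smoothing is removed. We determine the correct floor in a first-order oracle model.

Consider $m$ losses that are $L$-smooth and whose smoothed scalarization satisfies a Polyak–Łojasiewicz (PL) inequality with constant $\rho$. Let $\kappa=L/\rho$ exceed a universal constant. With exact gradients, shifted harmonic steps and a randomly selected output, the SWEEP update reaches the floor $O(\kappa\min\{\delta,\delta^2/\mu\})$ at rate $O(1/T)$. Our main result is that **every randomized algorithm needs $2^{\Omega(m)}$ queries to improve this floor by more than a universal constant factor**. This holds even if all gradients are exact and the critic's error is one fixed vector.

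If every weighted sum of the losses is PL, the exponential barrier disappears. Even then, with small steps, every rule that sets its weights from the current value estimates has worst-case Chebyshev error $\Omega(\delta\min\{\kappa,\sqrt{\kappa\log m}\})$. A tuned softmax attains this order.

## 1 Introduction

**1) Background and Motivations.** Weighted-Chebyshev (WC) scalarization selects a policy on the Pareto front by minimizing the largest of $m$ weighted losses. SWEEP (Anonymous, 2027) replaces this maximum by a log-sum-exp with temperature $\mu$ and takes normalized policy gradient steps. Its guarantee, under a PL-type condition, is an $O(1/T)$ rate up to an error floor.

The critic has two roles in this method. It helps estimate each policy gradient, as in single-objective RL. It also supplies the values that determine how those gradients are weighted. Because of the second role, even a constant error in a value estimate affects the update.

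The SWEEP analysis treats incorrect weights as a gradient bias of order $\delta/\mu$. Approximating the WC objective requires small $\mu$, which makes this bound large. We therefore ask:

> **(Q):** How much accuracy does a critic error of size $\delta$ cost, and can a different algorithm avoid that cost?

**2) Technical Challenges.**

- When $\mu\le\delta$, the estimated and true weights can differ by a constant. A useful upper bound must then work with a direction that is far from the true gradient.
- Exact gradients determine each loss up to an additive constant. A general lower bound must show that these few unknown constants can make a PL problem hard.
- When every weighted sum is PL, every stationary point of a weighted update is weakly Pareto optimal. To keep the actor at dominated policies, an example must keep it moving forever.

**3) Main Contributions.** Write $\eta=\min\{\delta,\delta^2/\mu\}$. Our results concern smooth losses under PL conditions. The lower bounds are oracle bounds and require $\kappa$ to exceed a universal constant.

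(1) With shifted harmonic steps and a randomly selected output, value errors contribute only $O(\kappa\eta)$ to the floor of the SWEEP update (Theorem 1). This stays bounded as $\mu\to0$.

(2) Reaching accuracy $\varepsilon\le c\kappa\eta$ takes $\Omega((c\kappa\eta/\varepsilon)^{(m-1)/2})$ queries for every algorithm (Theorem 2). The exponent is exact when $\delta\le\mu$ and $\varepsilon\ge4\delta$ (Proposition 1). A corresponding barrier holds for unbiased value estimates with Gaussian noise (Corollary 1).

(3) With small steps, SWEEP can stay Pareto dominated by $\Omega(\kappa\eta)$ even if every weighted sum is PL. In that setting, the best Chebyshev floor among rules based on the current value estimates is $\Theta(\delta\min\{\kappa,\sqrt{\kappa\log m}\})$ (Theorem 3).

## 2 Related Work

**1) Nonlinear Scalarization in MORL.** The smoothed WC objective comes from Lin et al. (2024), and the update we study from Anonymous (2027). Bai et al. (2022) analyze policy gradient for concave scalarizations. Ganesh & Aggarwal (2026) control the bias of weights computed from sampled returns. They obtain $\widetilde O(\varepsilon^{-2})$ sample complexity, up to a transfer error, under Fisher non-degeneracy. These are upper bounds for particular estimators. We study what any algorithm can achieve from values of a given accuracy.

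**2) Optimization with Inexact Oracles.** Ajalloeian & Stich (2020) obtain the floor $O(\zeta^2/\rho)$ for gradient bias $\zeta$ under PL. For $B$-Lipschitz losses and $\delta\le\mu$, this gives $O(B^2\delta^2/(\rho\mu^2))$ here. Theorem 1 improves it by the factor $B^2/(L\mu)$ when $\mu\le B^2/L$. Our proof combines a one-sided version of the inexact oracle inequality of Devolder et al. (2014) with the Moreau envelope argument of Davis & Drusvyatskiy (2019).

**3) Lower Bounds.** Yue et al. (2023) and Masiha et al. (2026) give lower bounds for a single objective under PL-type conditions. Singer & Vondrák (2015) and Risteski & Li (2016) prove hardness for convex optimization from inexact values. There the error varies with the query and gradients are unavailable. Here the error is constant and gradients are exact. Hiding a direction by concentration of measure is a standard technique, also used in those works.

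Theorem 3 uses a finite-scale form of the sensitivity bound for approximate maximum rules due to Epasto et al. (2020). It also draws on the familiar fact that switching between stable systems can prevent convergence (Liberzon, 2003). Our contribution there is a construction that turns the sensitivity of a rule into a Pareto gap, amplified by $\kappa$.

## 3 MORL with an Inexact Critic: A Primer

### 3.1 The MORL Problem

Let $m\ge2$, and let $J_1(\theta),\dots,J_m(\theta)$ be the returns of a policy with parameter $\theta\in\mathbb R^d$. Given a positive preference $p$ and upper bounds $J_i^{\rm ub}$, define

$$f_i=p_i(J_i^{\rm ub}-J_i),\qquad S(v)=\mu\log\sum_{i=1}^m e^{v_i/\mu},\qquad G=S\circ f,\qquad G^*=\inf G.$$

The gradient $\nabla S$ is the softmax map into the simplex $\Delta_m$. The unsmoothed *Chebyshev gap* satisfies

$$\operatorname{Gap}(\theta):=\max_i f_i(\theta)-\inf_y\max_i f_i(y)\le G(\theta)-G^*+\mu\log m.\tag{1}$$

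### 3.2 Problem Classes and Oracle

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. A function $h$ is *$\rho$-PL* if $\|\nabla h\|^2\ge2\rho(h-\inf h)$. Throughout, $0<\rho\le L$ and $\kappa=L/\rho$.

**Definition 1.** Consider loss vectors, in any dimension, whose components are $L$-smooth and bounded below. The class $\mathcal P$ contains those for which $G$ is $\rho$-PL. The class $\mathcal U$ contains those for which $\langle\lambda,f\rangle$ is $\rho$-PL for every $\lambda\in\Delta_m$.

We have $\mathcal U\subseteq\mathcal P$ for every $\mu$. Indeed, with $\lambda=\nabla S(f(\theta))$, convexity of $S$ gives

$$G(\theta)-G(y)\le\langle\lambda,f(\theta)-f(y)\rangle\le\|\nabla G(\theta)\|^2/(2\rho).$$

Thus $\mathcal P$ imposes SWEEP's Assumption 6, without slack, at the preference and temperature in use. Changing $p$ only rescales the losses, so on $\mathcal U$ that assumption holds for all positive preferences and temperatures.

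A *query* at $\theta$ returns $\widehat f,\widehat g_1,\dots,\widehat g_m$ with

$$\|\widehat f-f(\theta)\|_\infty\le\delta,\qquad\|\widehat g_i-\nabla f_i(\theta)\|\le\zeta.\tag{2}$$

All our lower bounds have $\zeta=0$. An algorithm's output counts as a query.

## 4 The SWEEP Update and Other Weighting Rules

A *value-based rule* is any map $\Lambda:\mathbb R^m\to\Delta_m$. It defines the iteration

$$d_t=\sum_{i=1}^m\Lambda_i(\widehat f_t)\,\widehat g_{i,t},\qquad\theta_{t+1}=\theta_t-\alpha_t\frac{d_t}{\|d_t\|},\tag{3}$$

with no movement when $d_t=0$. SWEEP uses $\Lambda=\nabla S$. For this choice, inaccurate weights still give an accurate lower model of $G$.

**Lemma 1.** *If $\|\widehat f-f(\theta)\|_\infty\le\delta$, $\lambda=\nabla S(\widehat f)$, and every $f_i$ is $L$-smooth, then for all $y$,*

$$G(y)\ge G(\theta)+\Big\langle\sum_i\lambda_i\nabla f_i(\theta),\,y-\theta\Big\rangle-\frac L2\|y-\theta\|^2-2\eta.$$

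*Proof.* Convexity of $S$ at $\widehat f$ gives $G(y)\ge G(\theta)+\langle\lambda,f(y)-f(\theta)\rangle-D$, where

$$D=S(f(\theta))-S(\widehat f)-\langle\lambda,f(\theta)-\widehat f\rangle.$$

Since $S$ is $1$-Lipschitz in the sup norm, $D\le2\delta$. Since $w^\top\nabla^2S\,w\le\|w\|_\infty^2/\mu$, also $D\le\delta^2/(2\mu)$. Smoothness of the $f_i$ finishes the proof. ∎

## 5 Theoretical Convergence Analysis

### 5.1 The Attainable Floor

**Assumption 1 (PL on a Sublevel Set).** $G^*$ is finite and $G(\theta_0)-G^*\le\Gamma$, where $\Gamma>0$. For some $b\ge0$, we have $\|\nabla G\|^2\ge2\rho(G-G^*-b)$ on $\Omega=\{G\le G^*+2\Gamma\}$.

**Assumption 2 (Smoothness).** Every $f_i$ is $L$-smooth, and $\|\nabla f_i\|+\zeta\le B$ within distance $\sqrt{2\Gamma/L}$ of $\Omega$.

Every $f\in\mathcal P$ satisfies both assumptions with $b=0$ and some finite $B$, because $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$.

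The restriction to $\Omega$ matters for bounded returns. A bounded smooth function has nearly stationary points with values near its supremum. A global inequality would therefore make every policy $b$-optimal. See arXiv:2612.38297, Section 3.2, for this limitation of uniform gradient domination.

**Theorem 1 (Upper Bound).** *Suppose (2) and Assumptions 1–2 hold, with $\Gamma\ge2F$, where*

$$F=b+24\kappa\eta+12\zeta^2/\rho.$$

*Let $\alpha\ge\max\{18B/\rho,\sqrt{\Gamma/L}\}$ and $t_0=2L\alpha^2/\Gamma$. Run SWEEP with $\alpha_t=\alpha/(t+t_0)$. For $T\ge t_0$, draw $\bar\theta$ from $\theta_T,\dots,\theta_{2T-1}$ with probabilities proportional to $\alpha_t/\|d_t\|$. If one of these $d_t$ is zero, return that iterate. Then*

$$\mathbb E[G(\bar\theta)]-G^*\le3F+\frac{3L\alpha^2}{T}.$$

### 5.2 A Barrier for Every Algorithm

**Theorem 2 (Exponential Lower Bound).** *There are universal constants $c,C>0$ such that the following holds. Let $\kappa\ge C$, $\delta,\mu>0$ and $0<\varepsilon\le c\kappa\eta$, and set*

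$$N=\left(\frac{c\kappa\eta}{\varepsilon}\right)^{(m-1)/2}.$$

*For every randomized algorithm making at most $N/4$ queries, there are $f\in\mathcal P$ and a fixed vector $o$ with $\|o\|_\infty\le\delta$ on which it fails. Specifically, given exact gradients and the values $f(\theta)-o$, with probability at least $1/2$ all its queries satisfy*

$$G(\theta)-G^*\ge\varepsilon.$$

*The instance has dimension $O(m+\log N)$ and satisfies $G(0)-G^*\le2\delta+32\varepsilon$.*

Theorem 1 reaches the floor $72\kappa\eta$, while accuracy $c\kappa\eta/4$ requires more than $2^{m-3}$ queries.

In the construction, the unknown offset $o$ determines which of exponentially many disjoint balls contains the entrance to a descending valley. The correctly weighted gradient leads to that entrance, which makes $G$ PL. Outside the valley, the individual gradients carry no information about its location.

**Proposition 1 (Matching Exponent).** *Let $f\in\mathcal P$, $\zeta=0$, $\delta\le\mu$ and $4\delta\le\varepsilon\le\kappa\eta$. A deterministic algorithm finds a point with $G-G^*\le\varepsilon$ using*

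$$(7200\,\kappa\eta/\varepsilon)^{(m-1)/2}\cdot\operatorname{poly}(L,B,\Gamma,1/\rho,1/\mu,1/\varepsilon)$$

*queries.*

The barrier also arises from ordinary estimation noise.

**Corollary 1 (Unbiased Values).** *Suppose queries return exact gradients. At up to $n$ of them, the algorithm also receives $f(\theta)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, and it receives no other values. There is a universal $c'>0$ such that, if $\kappa\ge C$ and*

$$1\le n\le c'\sigma^2\min\Big\{\frac{\kappa}{\mu\varepsilon},\frac{\kappa^2}{\varepsilon^2}\Big\},$$

*then every algorithm making at most $2^m$ queries has error at least $\varepsilon$, with probability at least $1/2$, on some $f\in\mathcal P$.*

### 5.3 When Every Weighted Sum Is PL

**Theorem 3 (Value-Based Rules).** *There are universal constants $c,C>0$ such that the following holds for $\kappa\ge C$, $\delta>0$ and $\zeta=0$. In (a) and (b), the critic is a fixed function of $\theta$ with error at most $\delta$.*

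*(a) For every $\mu>0$, there are $f\in\mathcal U$, a critic and an initial point such that, for all step sizes $0<\alpha_t\le c\sqrt{\eta/L}$, each SWEEP iterate can be improved by $c\kappa\eta$ in every loss simultaneously.*

*(b) For every value-based rule, there are $f\in\mathcal U$, a critic, an initial point and $\bar\alpha>0$ such that, for all step sizes $0<\alpha_t\le\bar\alpha$ and all $t$,*

$$\operatorname{Gap}(\theta_t)\ge c\,\delta\min\{\kappa,\sqrt{\kappa\log m}\}.$$

*(c) Take $\mu=\delta\sqrt{\kappa/\log m}$ if $\log m\le\kappa$, and $\mu=\delta/\log m$ otherwise. On every $f\in\mathcal U$, the method of Theorem 1 satisfies*

$$\mathbb E[\operatorname{Gap}(\bar\theta)]\le73\,\delta\min\{\kappa,\sqrt{\kappa\log m}\}+3L\alpha^2/T.$$

The steps in Theorem 1 are at most $\Gamma/(2L\alpha)$. They meet the restrictions in (a) and (b) when $\alpha$ is large.

**Remark 1 (Memory Helps on $\mathcal U$).** An algorithm can read the critic once and obtain later values by integrating gradients. It then observes $f+e$ to any desired precision, for a fixed $e$ with $\|e\|_\infty\le\delta$. The class $\mathcal U$ is closed under such shifts. Theorem 1 with small $\mu$ therefore gives a Chebyshev gap of at most $2\delta$ plus an arbitrarily small term. The class $\mathcal P$ lacks this closure property, and Theorem 2 exploits that.

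**Remark 2 (Scope).** Appendix E realizes the hard instances as one-state MORL problems. They satisfy SWEEP's Assumptions 1–4, and its PL condition holds on any prescribed sublevel set. Their policies are general smooth parameterizations, with Lipschitz constants that depend on the problem parameters. We do not claim that they are sigmoid networks, that TD learning produces these critics, or that the transfer error in SWEEP's Assumption 5 is small.

Theorem 1 assumes pathwise error bounds and concerns a randomly selected iterate. The SWEEP theorem uses expected errors and concerns the last iterate.

## 6 Conclusion

Under smoothness and a PL condition, value errors cost the SWEEP update $O(\kappa\min\{\delta,\delta^2/\mu\})$, so the divergence of its earlier bound as $\mu\to0$ can be removed. For large $\kappa$, any further improvement beyond a constant factor requires exponentially many queries in the number of objectives. If every weighted sum is PL, a tuned softmax is optimal up to constants among value-based rules with small steps.

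# Appendix

## A Theoretical Proof of Theorem 1

Subtract a constant so that $G^*=0$, and write $G_t=G(\theta_t)$. Define

$$E_t=\min_y\{G(y)+L\|y-\theta_t\|^2\}.$$

Lemma 1 with $\delta=0$ shows that the expression in braces is strongly convex. Let $y_t$ be its minimizer and $r_t=\|\theta_t-y_t\|$. Then $0\le E_t\le G_t$ and $\|\nabla G(y_t)\|=2Lr_t$.

**Step A. Bound One Step.** Suppose $E_t\le2\Gamma$. Then $y_t\in\Omega$ and $r_t\le\sqrt{2\Gamma/L}$, so $\|d_t\|\le B$. The PL inequality at $y_t$ gives

$$E_t-b\le(2\kappa+1)Lr_t^2\le3\kappa Lr_t^2.$$

By Lemma 1 and $\zeta r_t\le Lr_t^2/4+\zeta^2/L$,

$$\langle d_t,\theta_t-y_t\rangle\ge G_t-E_t+\frac L4r_t^2-2\eta-\frac{\zeta^2}L\ge\frac{G_t-F}{12\kappa}.$$

In particular, $d_t=0$ implies $G_t\le F$. Otherwise put $h_t=\alpha_t/\|d_t\|$. Using $y_t$ as a candidate in the definition of $E_{t+1}$ gives

$$E_{t+1}\le E_t-\frac\rho6h_t(G_t-F)+L\alpha_t^2.\tag{4}$$

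**Step B. Control the Envelope.** Write $s=t+t_0\ge2$. We prove by induction that

$$E_t\le2F+2L\alpha^2/s.\tag{5}$$

This holds at $t=0$. It implies $E_t\le2\Gamma$, so Step A applies.

If $G_t>F$, use $\rho h_t/6\ge2/s$ and $G_t-F\ge E_t-2F$ in (4). This gives

$$E_{t+1}-2F\le\Big(1-\frac2s\Big)\frac{2L\alpha^2}s+\frac{L\alpha^2}{s^2}\le\frac{2L\alpha^2}{s+1}.$$

If $G_t\le F$, then

$$E_{t+1}\le G(y_t)+L(r_t+\alpha_t)^2\le2E_t+\frac{2L\alpha^2}{s^2}\le2F+\frac{2L\alpha^2}{s+1}.$$

**Step C. Complete the Proof.** By Step A, we may assume $d_t\ne0$ throughout the output window. Summing (4) and applying (5) gives

$$\frac\rho6\sum_{t=T}^{2T-1}h_t(G_t-F)\le2F+\frac{3L\alpha^2}T.$$

Since $T\ge t_0$, we have $\sum_{t=T}^{2T-1}h_t\ge\alpha/(3B)\ge6/\rho$. Dividing proves the theorem. ∎

## B Theoretical Proof of Theorem 2

Set $k=\kappa/864$ and assume $k\ge7$. Replacing $f(\theta)$ by $\nu f(\theta/r)$ multiplies $\delta,\mu,\eta,\varepsilon$ by $\nu$, and multiplies $L,\rho$ by $\nu/r^2$. The statement is invariant under this change. We may therefore assume

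$$L=6,\qquad\rho=\frac1{144k},\qquad\varepsilon=\frac k{32}.$$

Take $c=1/(864\cdot32\cdot10368)$, so that $N=(\eta/10368)^{(m-1)/2}$.

**Step A. Encode Separated Locations in the Offsets.** Let

$$Z=\Big\{z\in\mathbb R^m:\sum_i z_i=0\Big\},\qquad\bar s=\tfrac14\min\{1,\delta/\mu\},\qquad a=\sqrt{\frac{m\delta}{2\bar s}}.$$

For $s\in Z$ with $\|s\|_\infty\le\bar s$, define

$$(o_s)_i=\mu\log(1+s_i)+\frac{a^2s_i}m,\qquad z_s=-\frac{as}m,\qquad H_s(z)=S(o_s+az)+\frac{\|z\|^2}2.$$

Then $\|o_s\|_\infty\le2\mu\bar s+\delta/2\le\delta$. The function $H_s$ is $1$-strongly convex on $Z$. Since $\nabla S(o_s+az_s)=(\mathbf1+s)/m$, its gradient within $Z$ at $z_s$ is $as/m+z_s=0$. Write $H_s^*=H_s(z_s)$ for its minimum.

Put $\beta^2=1152/\eta$. Choose a maximal set $\mathcal S$ of admissible vectors $s$ with pairwise distances at least $\beta\bar s\sqrt m$. Balls of that radius around $\mathcal S$ cover $Z\cap[-\bar s,\bar s]^m$.

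Every central section of a unit cube has volume at least one (Vaaler, 1979). The unit ball in $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Comparing volumes with $j=m-1$ gives

$$|\mathcal S|\ge\Big(\frac{4(m-1)}{2\pi e\,m\beta^2}\Big)^{(m-1)/2}\ge(9\beta^2)^{-(m-1)/2}=N.$$

For distinct $s,s'\in\mathcal S$,

$$\|z_s-z_{s'}\|^2\ge\frac{\delta\bar s\beta^2}2=\frac{\eta\beta^2}8=144.\tag{6}$$

**Step B. Attach a Hidden Valley.** Let $\phi(v)=\sqrt{1+\|v\|^2}-1$. This function is convex, $1$-Lipschitz and $1$-smooth, and $\|v\|-1\le\phi(v)\le\|v\|$. Let

$$\psi(q)=\begin{cases}0,&q\le0,\\ q^2/2,&0\le q\le1,\\ q-1/2,&q\ge1.\end{cases}$$

Set $D=2+\lceil8\log N\rceil$. For $s\in\mathcal S$ and a unit vector $u\in\mathbb R^D$, define on $\mathbb R^D\times Z$

$$P(x)=\frac{\phi(x)}4+\frac{\|x\|^2}{2k},\qquad q(x,z)=\langle u,x\rangle-\frac{\phi(x)}2-\phi(z-z_s)+4,$$

$$f_i(x,z)=(o_s)_i+az_i+\frac{\|z\|^2}2+P(x)-\psi(q(x,z)).$$

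The critic reports $f-o_s$. The scalarized objective is

$$G(x,z)=H_s(z)+P(x)-\psi(q(x,z)).$$

The function $q$ is concave and $1$-smooth, with $\|\nabla q\|^2\le13/4$. Hence $\psi\circ q$ is $17/4$-smooth and each $f_i$ is $6$-smooth. Since $\psi(q)\le\|x\|+4$, all $f_i$ and $G$ are coercive.

**Step C. Verify the PL Inequality.** Write $w=z-z_s$, $g=\|\nabla G(x,z)\|$ and $\psi'=\psi'(q)\in[0,1]$. Then

$$\nabla_zG=\nabla H_s(z)+\psi'\nabla\phi(w),\qquad\nabla_xG=\xi x-\psi'u,\qquad\xi=\frac{1/4+\psi'/2}{\sqrt{1+\|x\|^2}}+\frac1k.$$

The vector $\nabla\phi(w)$ is a positive multiple of $w$, and $\langle\nabla H_s(z),w\rangle\ge0$. Thus $g\ge\|\nabla H_s(z)\|$. Strong convexity and the formula for $\nabla_xG$ give

$$g\ge\|w\|,\qquad H_s(z)-H_s^*\le g^2/2,\qquad g\ge\|x\|/k-1.\tag{7}$$

*Step C.1. If $q<1$, then $g\ge1/6$.* By (7), we may assume $\|w\|\le1$. Then $q<1$ implies $\langle u,x\rangle<\|x\|/2-2$. In particular $\|x\|>4/3$, so $\xi\|x\|\ge1/5$. Therefore

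$$g^2\ge\xi^2\|x\|^2-\psi'\xi\|x\|+(\psi')^2\ge\tfrac34\xi^2\|x\|^2>\tfrac1{36}.$$

*Step C.2. The region $q\ge1$.* On this region, $G$ has the same value and gradient as

$$\widetilde G(x,z)=H_s(z)+\phi(w)+\tfrac34\phi(x)+\frac{\|x\|^2}{2k}-\langle u,x\rangle-\tfrac72,$$

which is $(1/k)$-strongly convex on the whole space. By Step C.1, every minimizer of $G$ lies in this region. It is therefore the unique minimizer of $\widetilde G$. Hence $G^*=\min\widetilde G$, and the PL inequality holds here with constant $1/k$.

We also have

$$H_s^*-k\le G^*\le H_s^*-k/32.\tag{8}$$

The lower bound uses $\|x\|^2/(2k)-\langle u,x\rangle\ge-k/2$ and $k\ge7$. The upper bound follows by evaluating $\widetilde G$ at $(ku/4,z_s)$.

*Step C.3. The region $q<1$.* Here $1\le6g$, so (7) gives $\|x\|\le7kg$. By (7) and (8),

$$G-G^*\le\frac{g^2}2+\frac{\|x\|}4+\frac{\|x\|^2}{2k}+k\le\Big(\frac12+\frac{21}2+\frac{49}2+36\Big)kg^2\le72kg^2.$$

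Thus $G$ is $1/(144k)$-PL everywhere, and $f\in\mathcal P$.

For the initial gap, note that $H_s$ is uniformly within $\delta$ of $H_0$, which is minimized at zero. Hence $H_s(0)\le H_s^*+2\delta$. By (8), $G(0)-G^*\le2\delta+32\varepsilon$.

**Step D. Bound the Chance of Finding the Valley.** Call $(x,z)$ *revealing* if

$$\|z-z_s\|<6\qquad\text{or}\qquad\langle u,x\rangle>\|x\|/2.$$

At every other point, $q\le1/2-5+4<0$. The oracle then returns the values and gradients of

$$f_i^\circ(x,z)=az_i+\|z\|^2/2+P(x),$$

which do not depend on $(s,u)$. Moreover, (8) gives $G(x,z)\ge H_s^*\ge G^*+\varepsilon$ there.

Draw $s$ and $u$ independently and uniformly. By (6), a fixed point meets the first revealing condition with probability at most $1/N$. By the spherical cap bound (Ball, 1997), it meets the second with probability at most $e^{-D/8}\le1/N$.

Fix the algorithm's random seed and run it on $f^\circ$. Its queries are independent of $(s,u)$. The probability that any is revealing is at most $(N/4)(2/N)=1/2$. If none is revealing, induction over the queries shows that the run on the true oracle is identical. All its queries then have gap at least $\varepsilon$. Averaging over the seed yields a fixed pair $(s,u)$ with the claimed failure probability. ∎

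## C Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* We may assume $\Gamma\ge\varepsilon$. Set $\delta_0=\sqrt{\mu\varepsilon/(288\kappa)}\le\delta$.

A Riemann sum with $j$ gradient queries computes $f(\theta)-f(\theta_0)$ with sup-norm error at most $L\|\theta-\theta_0\|^2/(2j)$. Choose $j$ to make this at most $\delta_0/2$.

One critic query locates each difference $f_i(\theta_0)-f_m(\theta_0)$ in an interval of length $4\delta$. A grid of at most

$$(5\delta/\delta_0)^{m-1}=(7200\kappa\eta/\varepsilon)^{(m-1)/2}$$

points therefore contains a guess within $\delta_0/2$ of all these differences.

For each guess, run the method of Theorem 1 using the reconstructed values. Softmax ignores common shifts, so the good guess acts as a critic with error $\delta_0$. For that run, $3F\le72\kappa\delta_0^2/\mu=\varepsilon/4$. With $T=\lceil12L\alpha^2/\varepsilon\rceil\ge t_0$, one of its iterates has gap at most $\varepsilon/2$.

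Return the iterate with the smallest $S(\widehat f)$ over all runs, using the original critic. This selection loses at most $2\delta\le\varepsilon/2$. Take the smallest admissible $\alpha$. Every iterate lies within $2T\alpha$ of $\theta_0$, so each run has polynomial cost. ∎

*Proof of Corollary 1.* Use Appendix B with $\delta=\sigma/\sqrt n$. For small enough $c'$, the hypothesis gives $c\kappa\eta/\varepsilon\ge2^{16}$, and hence $N\ge16^m$.

Give the algorithm $f-o_s$ at every query. Also give it, in advance, independent vectors $Y_1,\dots,Y_n\sim\mathcal N(o_s,\sigma^2I)$. It can simulate the noisy values from this information.

Let $\mathcal E$ be the event that its run on $f^\circ$, with input $Y$, contains a revealing point. Let $\mathbb P$ be the joint law of $s,u,Y$ and the seed. Let $\mathbb Q$ be the corresponding law with centered $Y_j$.

Under $\mathbb Q$, that run is independent of $(s,u)$, so $\mathbb Q(\mathcal E)\le2^{m+1}/N$. The Gaussian likelihood ratio satisfies

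$$\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]=\mathbb E_s\exp(n\|o_s\|^2/\sigma^2)\le e^m.$$

Cauchy–Schwarz gives $\mathbb P(\mathcal E)^2\le2(2e/16)^m\le1/4$. Conclude as in Step D of Appendix B. ∎

## D Theoretical Proof of Theorem 3

Both lower bounds rest on the following lemma.

**Lemma 2 (Sensitivity Creates a Trap).** *There are universal $c_0,C_0>0$ such that the following holds for $\kappa\ge C_0$. Suppose*

$$\|v^+-v^-\|_\infty\le\delta,\qquad\tau:=\tfrac12\|\Lambda(v^+)-\Lambda(v^-)\|_1>0.$$

*Then there are $f\in\mathcal U$, a fixed critic with error at most $\delta$, and an initial point with the following property. For all $0<\alpha_t\le c_0\sqrt{\tau\delta/L}$, every iterate of (3) can be improved by $c_0\kappa\tau\delta$ in every loss simultaneously.*

*Proof.* **Step A. Construct a Family of PL Functions.** Let $K=1000$, $k\ge100$ and $\omega(z)=2\arctan z$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,4]$ and zero on $[5,\infty)$.

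For $(x,z)\in\mathbb R^2\times\mathbb R$, let $y(x,z)$ be the counterclockwise rotation of $x$ through the angle $\chi(\|x\|)\omega(z)$. With $\phi$ as in Appendix B, define for $w\in\mathbb R$

$$Q(y)=\frac{\phi(y)}2+\frac{\|y\|^2}{2k}-y_2,\qquad W_w(x,z)=Q(y(x,z))+\frac K2z^2-Kwz.$$

The map $\Psi(x,z)=(y(x,z),z)$ is invertible by the opposite rotation. Both maps are the identity for $\|x\|\ge5$, and $\omega,\omega',\omega''$ are bounded. Hence both have universally bounded first and second derivatives.

The function $W_w\circ\Psi^{-1}$ is $(1/k)$-strongly convex. By the chain rule, $W_w$ is $1/(C_1k)$-PL for a universal $C_1$. Since rotations preserve norms,

$$Q(y(x,z))=\phi(x)/2+\|x\|^2/(2k)-y_2(x,z).$$

Thus $W_w$ is $C_2$-smooth for a universal $C_2$. Set $k=\kappa/(C_1C_2)$ and $C_0=100C_1C_2$.

**Step B. Trap a Switching Iteration.** Define $\sigma=1$ when $z\ge x_1$, and $\sigma=-1$ otherwise. Start at $(x,z)=(0,1)$. At each iteration, take a gradient step on $W_\sigma$ with any multiplier $0<h\le1/K$. We show that the iterates stay in

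$$\mathcal B=\{|x_1|\le2,\ |x_2|\le2,\ |z|\le1.1\}.$$

On this box the update is

$$x_1^+=x_1+h(\sin\omega-\beta x_1),\qquad x_2^+=x_2+h(\cos\omega-\beta x_2),\qquad z^+=z+h\big(K(\sigma-z)+\xi\big),$$

where

$$\beta=\frac1{2\sqrt{1+\|x\|^2}}+\frac1k,\qquad\xi=\omega'(z)(x_1\cos\omega-x_2\sin\omega).$$

We have $1/6\le\beta\le1$, $\beta\|x\|\le0.6$ and $|\xi|\le6$. In particular,

$$\|\nabla W_\sigma\|\ge0.4,\qquad|x_1^+-x_1|\le2h.\tag{9}$$

Put $D=|z-\sigma|$. Since $\omega$ is $2$-Lipschitz and $\omega(\pm1)=\pm\pi/2$,

$$\sigma\sin\omega\ge1-2D,\qquad|\cos\omega|\le2D.$$

The update also gives $|z^+-\sigma|\le(1-hK)D+6h$.

We maintain three inequalities:

$$|z|\le1.1,\qquad U:=-\sigma x_1+\frac{2D}K\le1.2,\qquad V:=|x_2|+\frac{2D}K+\frac{3\sigma x_1}K\le1.\tag{10}$$

They hold initially. Together with $\sigma x_1\le\sigma z$, they imply membership in $\mathcal B$. The first is preserved because $z^+$ is a convex combination of $z$ and $\sigma+\xi/K$.

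Let $\widetilde U,\widetilde V$ be the values after one step, computed with the old sign. The estimates above give

$$\widetilde U-U\le h\Big(-0.4+\frac{12}K\Big)\le0,\qquad\widetilde V-V\le h\Big(\frac{18}K-\frac{|x_2|}6\Big).$$

If $|x_2|\ge1/2$, then $\widetilde V\le V$. Otherwise $V\le0.51$ and $\widetilde V\le0.6$. So (10) is preserved when the sign does not change.

Suppose the sign changes. Then $\sigma(z-x_1)\ge0\ge\sigma(z^+-x_1^+)$, so $\sigma(z^+-z)\le2h$. This forces $\sigma z\ge1-8/K$, and hence $\sigma z^+\ge1-8/K$. Therefore

$$0.9\le\sigma z^+\le\sigma x_1^+\le1.1+2/K.$$

The new value of $D$ is at most $2.1$. With the new sign, we obtain

$$U^+\le1.1+\frac{6.2}K\le1.2,\qquad V^+\le\widetilde V+\frac{4.2}K-\frac{5.4}K\le1.$$

This proves (10) for all iterations.

**Step C. Make the Critic Perform the Switching.** Let $\lambda^\pm=\Lambda(v^\pm)$ and $s_i=\operatorname{sign}(\lambda_i^+-\lambda_i^-)$. Set

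$$w_i=\frac{s_i-\langle(\lambda^++\lambda^-)/2,\,s\rangle}{\tau}.$$

Then $\sum_i\lambda_i^\pm w_i=\pm1$ and $|w_i|\le2/\tau$. Define

$$\nu=\frac{\tau\delta}{6K},\qquad r=\sqrt{\frac{C_2\nu}L},\qquad f_i(\theta)=\frac{v_i^++v_i^-}2+\nu W_{w_i}(\theta/r).$$

Since $W_w$ is affine in $w$, Step A shows that $f\in\mathcal U$.

On $\mathcal B$ we have $|W_{w_i}|\le3K/\tau$. Hence both $v^+$ and $v^-$ are within $\delta$ of $f$ throughout $r\mathcal B$. Let the critic report $v^\sigma$ there, with $\sigma$ evaluated at $\theta/r$, and exact values elsewhere.

In the coordinates $\theta/r$, iteration (3) is now the iteration of Step B. By (9), its multiplier is at most $2.5\alpha_t/r$. This is at most $1/K$ when $c_0$ is small enough. Starting from $\theta_0=(0,0,r)$, all iterates stay in $r\mathcal B$.

On $\mathcal B$, we have $Q(y(x,z))\ge-3$. At $x'=(0,k/2)$, we have $Q(y(x',z))\le-k/8$. Replacing $x$ by $x'$ and keeping $z$ therefore reduces every loss by at least $\nu(k/8-3)\ge\nu k/16$. This is a universal multiple of $\kappa\tau\delta$. ∎

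*Proof of Theorem 3(a).* Take $v^-=0$. Let $v^+$ equal $\delta$ on $\lfloor m/2\rfloor$ coordinates and zero elsewhere. Let $q(t)$ be the softmax mass of these coordinates when their common value is $\mu t$. Then $q(0)\in[1/3,1/2]$, and $q'=q(1-q)\ge1/6$ on $[0,1]$. Thus $\tau\ge\min\{1,\delta/\mu\}/6$, so $\tau\delta\ge\eta/6$. Apply Lemma 2. ∎

*Proof of Theorem 3(b).* Let $\ell=\lfloor\log_2m\rfloor$ and $A=\delta\sqrt{\kappa\ell}$. Choose an $m\times\ell$ sign matrix $M$ whose rows include every vector in $\{\pm1\}^\ell$. For $\xi\in\{\pm1\}^\ell$, put $v(\xi)=(A/\ell)M\xi$. Its largest coordinate is $A$.

*Case 1: some $v=v(\xi)$ has $\bar v:=\langle\Lambda(v),v\rangle\le A/2$.* Set $r=\sqrt{A/(2L)}$ and, for $\theta\in\mathbb R$,

$$f_i(\theta)=v_i-(v_i-\bar v)\theta/r+L\theta^2/2.$$

Every weighted sum is $L$-strongly convex, so $f\in\mathcal U$. With an exact critic and $\theta_0=0$, the direction is zero and the iteration never moves. Every loss at $r$ is at most $3A/4$. Hence the gap is at least $A/4$.

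*Case 2: $\langle\Lambda(v(\xi)),v(\xi)\rangle>A/2$ for every $\xi$.* Let $\xi^j$ be $\xi$ with coordinate $j$ flipped, and let $M_j$ be column $j$. Averaging over uniform $\xi$ gives

$$\frac A2<\frac A{2\ell}\sum_{j=1}^\ell\mathbb E\Big[\xi_j\big\langle\Lambda(v(\xi))-\Lambda(v(\xi^j)),M_j\big\rangle\Big].$$

So some pair $v(\xi),v(\xi^j)$ has weights at $\ell_1$-distance at least one. The two inputs are at sup-distance $2\delta\sqrt{\kappa/\ell}$. Divide the segment between them into $\lceil2\sqrt{\kappa/\ell}\rceil$ equal pieces. The endpoints of one piece satisfy the hypothesis of Lemma 2 with

$$\tau\ge\tfrac16\min\{1,\sqrt{\ell/\kappa}\}.$$

The gap is then at least $(c_0/6)\,\delta\min\{\kappa,\sqrt{\kappa\ell}\}$. Since $\ell\ge(\log m)/2$, both cases give the claim. ∎

*Proof of Theorem 3(c).* By (1) and Theorem 1, the expected gap is at most $\mu\log m+72\kappa\eta+3L\alpha^2/T$. Substitute the stated value of $\mu$. ∎

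## E Realization as Bounded MORL Problems

Take any instance above and translate its initial point to zero. Choose $\Gamma\ge G(0)-G^*$ and

$$R\ge4\sqrt{\Gamma/\rho}+\max_i\|\nabla f_i(0)\|/L.$$

In Theorem 2, one $R$ serves all $(s,u)$, with $LR^2=O(\kappa\Gamma+m(\delta+\mu))$. In Theorem 3, also take $R$ large enough to contain the trap and the comparison points.

**1) Bounding the Losses.** In each construction, $G$ is smooth and has a unique minimizer $\theta^*$. The PL inequality implies $G(\theta)-G^*\ge\frac\rho2\|\theta-\theta^*\|^2$ (Karimi et al., 2016). Hence $\Omega$ lies in the open ball of radius $R$.

Fix a smooth nondecreasing function $\varrho$ with $\varrho(t)=t$ on $[0,1]$ and $\varrho(t)=2$ for $t\ge3$. Put

$$\Pi(\theta)=R\,\varrho(\|\theta\|/R)\frac{\theta}{\|\theta\|},\qquad\Pi(0)=0,\qquad\widetilde f=f\circ\Pi.$$

We have $\|D\Pi\|=O(1)$ and $\|D^2\Pi\|=O(1/R)$. Also $\|\nabla f_i\|\le3LR$ on the range of $\Pi$. Thus $\widetilde f_i$ is $O(L)$-smooth and $O(LR)$-Lipschitz, and

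$$|\widetilde f_i-f_i(0)|\le M_0:=6LR^2.$$

The losses are unchanged on the ball of radius $R$, and $\Pi$ maps no outside point into its interior. So $G^*$, $\Omega$ and the PL inequalities on that ball are preserved. A query to $\widetilde f$ can be simulated by one query to $f$ at $\Pi(\theta)$. All lower bounds therefore persist, with different universal constants.

**2) The MORL Instance.** Add a common constant to make all losses positive. This changes neither gaps nor softmax weights. For Theorem 3(b), add the constant to the vectors $v(\xi)$ at the start of the proof; a value depending only on $m,\kappa,\delta$ suffices.

Use one state, discount factor $\gamma\in(0,1)$ and actions $a\in\{0,1\}^m$. The policy draws independent bits with

$$\Pr_\theta(a_i=1)=\frac12-\frac{\widetilde f_i(\theta)-f_i(0)}{4M_0}\in\Big[\frac14,\frac34\Big].$$

Choose $M_1\ge\max_i f_i(0)$, uniformly over the instance family, and set

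$$r_i(a)=\frac{1-\gamma}{p_i}\big(4M_0a_i+M_1-f_i(0)\big),\qquad J_i^{\rm ub}=\frac{2M_0+M_1}{p_i}.$$

Then $p_i(J_i^{\rm ub}-J_i)=\widetilde f_i$. Rewards are nonnegative and bounded, mixing is immediate, returns are Lipschitz and smooth, and the score function is bounded.

With one state, the critic enters each individual policy gradient only as an action-independent baseline, so it introduces no bias there. Its error affects the expected update only through the weights, as in our oracle model.
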